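# The Learnability of an Unknown System Under Any Constraint on Its Output Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A scientist who studies an unknown system usually knows something about the form of its answers before collecting data. How much does that knowledge change what can be learned? A recent classification considers identification, prediction, and verification under nine ways of observing a system and its candidate models. It settles these 27 problems for three classes of output sets: singletons, finite sets, and arbitrary sets. We settle them for every class of output sets. Solvability is governed by explicit inclusion and intersection conditions, and exactly 36 patterns occur. We also classify randomized learners. Their best guaranteed success probability is always zero or one, and randomness helps only when the candidates are observed passively. These results follow from one criterion that reduces the infinite learning game to a property of the output sets at a single input. The criterion also covers other kinds of observations and continuous outputs.

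## 1 Introduction

The set of valid outputs of a system is rarely arbitrary. The solutions of a consistent linear system form an affine subspace. The valid next tokens of a sentence come from a fixed vocabulary. A simulator may allow infinitely many futures but always allows at least one. We call the set of valid outputs at an input a *fiber*, and we represent prior knowledge by the class $\mathcal F$ of fibers that can occur.

Our starting point is *The Learnability of an Unknown System From Input-Output Data*, cited here as [LUS]. In that work a learner faces a ground-truth map $\mathcal M_*$ and candidates $\mathcal M_1,\mathcal M_2,\ldots$, one of which is correct. The learner aims at identification, prediction, or verification. The ground truth and the candidates are each observed passively (P), actively (A), or by testing (Q). Of the resulting 27 problems, [LUS] proves that all are universally solvable for singleton fibers, 9 for finite fibers, and 3 for arbitrary fibers.

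These numbers suggest that the size of the fibers decides solvability. We find that it depends on how fibers overlap and on whether they can be empty. For example, all 27 problems are solvable when the fibers are lines in $\mathbb Q^2$, although every fiber is infinite. Forbidding only the empty fiber raises the count from 9 to 20 for finite fibers, and from 3 to 11 for arbitrary fibers.

**Meaning of universal solvability.** One learner, which knows $\mathcal F$, must handle every ground truth and every candidate list with fibers in $\mathcal F$. It wins if it gives only finitely many wrong answers.

**Contribution and scope.** We extend the classification of [LUS] in three ways.

1. For every $\mathcal F$ and each of the 27 problems, we give a necessary and sufficient condition for solvability (Theorems 2 to 4). We also count the patterns that result (Theorem 5).
2. We do the same for randomized learners and prove a zero-one law. In particular, in each impossible case of [LUS], no randomized learner can guarantee any fixed positive probability of winning.
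3. We give an exact criterion for general observation methods and notions of correct answer (Theorem 1). It does not need a countable output space.

### 1.1 Related work

Identification in the limit goes back to Gold (1967) and Angluin (1980). Its topological form appears in K. T. Kelly (1996), de Brecht & Yamamoto (2010), Baltag et al. (2015), and Kleinberg & Wei (2025). Those characterizations concern a hypothesis family known to the learner. Here the learner must also observe the hypotheses, so two topologies interact. Osherson et al. (1988) study the related problem of building a learner from a description of its hypotheses.

Prediction is closest to language generation (Kleinberg & Mullainathan, 2024). Li et al. (2026) characterize generation for arbitrary known families by a finite-witness condition, and Mullins (2026) gives a topological treatment. The finite-witness condition holds for every countable family, so it does not detect the obstructions caused by limited access to the candidates. The mistake bounds of Joshi et al. (2025), Pour et al. (2026), and Kleinberg et al. (2026) likewise treat the hypotheses as known.

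For fixed families, allowing a lower success probability or a longer list of guesses gives strict hierarchies (Pitt, 1989; Charikar et al., 2025). Our zero-one law shows that universal solvability has no hierarchy in the success probability. Appendix B records where the proof ideas come from.

### 1.2 Limitations and core assumptions

We keep the exact realizability and noiseless observations of [LUS], and we give no bounds on time or queries. The class $\mathcal F$ constrains each input separately, so constraints that couple different inputs are not covered. The negative results use infinitely many inputs.

An arbitrary $\mathcal F$ need not have a finite description, so our learners may consult a fixed table that depends on $\mathcal F$ and not on the instance. The deterministic learners use it only for the tests on finite observation records in Part I of Appendix C. They are ordinary oracle machines whenever those tests are decidable. The negative results hold for all strategies, computable or not.

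### 1.3 Summary of our results and main takeaways

Members $S_1,\ldots,S_n$ of $\mathcal F$ are **compatible** if every finite subset of their union lies in some member of $\mathcal F$. A family of sets **meets** if its members have a common point. Identification depends on three conditions.

- **(N1)** No member of $\mathcal F$ is a proper subset of another member.
- **(N2)** No infinite member is a proper subset of another member.
- **(N3)** No two distinct infinite members are compatible.

Prediction and verification depend on six more.

- **(H1)** Any finitely many compatible infinite members meet.
- **(H2)** Any finitely many compatible nonempty members, at most one of them finite, meet.
- **(H3)** Suppose that nonempty finite members $E_1,\ldots,E_r$ and infinite members $L_1,\ldots,L_m$ are jointly compatible, with $r+m\ge1$. Then the following sets meet: $E_1$ (if $r\geq1$), all the $L_i$, and every infinite member $S$ such that, for some $j$, we have $S\supseteq E_j$ and $S,E_1,\ldots,E_j$ are compatible.
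- **(H4)** Any finitely many compatible nonempty members meet.
- **(CP)** All nonempty members have a common point.
- **(FH)** Some finite set intersects every nonempty member.

Directly from the definitions, H4 $\Rightarrow$ H3 $\Rightarrow$ H2 $\Rightarrow$ H1.

**Table 1: Exact conditions for universal solvability.** The ground truth is observed by $T$ and the candidates by $C$.

| $(T,C)$ | Identification | Prediction and verification, $\emptyset\notin\mathcal F$ | Prediction, $\emptyset\in\mathcal F$ | Verification, $\emptyset\in\mathcal F$ |
|---|---|---|---|---|
| (P,P) | N1 and N3 | H4 | CP | never |
| (P,A) | N1 and N3 | H2 | H2 | never |
| (P,Q) | N1 | always | FH | never |
| (A,P) | N1 and N3 | H3 | CP | never |
| (A,A) | N3 | H1 | H1 | H1 |
| (A,Q) | N2 | always | FH | FH |
| (Q,P) | N1 | always | CP | never |
| (Q,A) | N2 | always | always | always |
| (Q,Q) | always | always | FH | FH |

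Over an infinite output space, the table returns all 81 verdicts of [LUS]. Singletons satisfy N1–N3 and H1–H4. Finite sets, including $\emptyset$, satisfy N2, N3, and H1–H3, and fail N1, CP, and FH. The class of all sets fails every condition.

## 2 How do we observe maps with constrained outputs?

**Standing assumptions.** The input space is $\mathcal X=\mathbb N=\{1,2,\ldots\}$ and the output space $\mathcal Y$ is countable. A *fiber class* is any $\mathcal F\subseteq\mathcal P(\mathcal Y)$ with a nonempty member. Every map takes values in $\mathcal F$ and has at least one nonempty fiber. The least index with $\mathcal M_j=\mathcal M_*$ is denoted by $j_*$.

We use the observations of [LUS].

- A *passive* observation returns the next pair in an enumeration of $\{(f,g):g\in\mathcal Mf\}$.
- An *active* observation at $f$ returns the next element in an enumeration of $\mathcal Mf$, or $\perp$ if this fiber is empty.
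- A *test* of $(f,g)$ reveals whether $g\in\mathcal Mf$.

Enumerations are exhaustive and adversarially ordered. Finite sets are repeated cyclically, and infinite sets are listed without repetition.

**The games.** Round $t$ has four steps.

1. The learner makes finitely many observations of $\mathcal M_*$.
2. In prediction and verification, the adversary announces a prompt $f_t$. In prediction, $\mathcal M_*f_t$ must be nonempty.
3. The learner makes finitely many observations of the candidates.
4. The learner answers.

A correct identification answer is an index $j$ with $\mathcal M_j=\mathcal M_*$. A correct prediction or verification answer is an element of $\mathcal M_*f_t$, or $\perp$ when that set is empty. In [LUS] an output is accompanied by the index of a candidate that produces it. Our lower bounds do not require this index, and our learners can eventually supply it (Appendix F).

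An *instance* consists of the maps, the enumerations, and the prompts. It is fixed before any random choices are made, although the learners we construct also handle adaptive prompts. A randomized learner must finish each round with probability one on every instance.

**Definition 1.** *A problem is* universally solvable *if a deterministic learner wins every instance. It is* almost surely solvable *if a randomized learner wins every instance with probability one. It is* weakly solvable *if, for some $p>0$, a randomized learner wins every instance with probability at least $p$.*

The next definition treats all observation methods together. It makes sense for any nonempty set $\mathcal F$.

**Definition 2** (Mode). *A* mode *assigns to each $S\in\mathcal F$ a nonempty set of infinite sequences over a countable alphabet, called the* streams *of $S$. Write $[\sigma]$ for the set of fibers that have a stream beginning with the finite string $\sigma$, and $\rho|m$ for the first $m$ symbols of $\rho$. We require that, if $S\in[\sigma]$ and $\rho$ is any stream of $S$, then $[\rho|m]\subseteq[\sigma]$ for all large $m$.*

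The sets $[\sigma]$ form a base for a topology on $\mathcal F$. For every stream $\rho$ of $S$, the sets $[\rho|m]$ form a decreasing neighborhood base at $S$. Neighborhoods are always taken to be open. We use three modes:

- A P-stream lists exactly the elements of $S$, with repetitions and pauses allowed.
- An A-stream is a possible sequence of active observations of $S$.
- The Q-stream is the indicator of $S$ along a fixed enumeration of $\mathcal Y$.

In the *stream game* for modes $(T,C)$, we put $\mathcal M_0=\mathcal M_*$ and arrange the maps in an array. The *cell* in row $i\ge0$ and column $f$ holds the fiber $\mathcal M_if\in\mathcal F$ and one of its streams. Row $0$ uses mode $T$ and the other rows use mode $C$. An observation reads one symbol of one stream. For P, A, and Q, this game is equivalent to the original one (Lemma 1 in Appendix C).

Prediction and verification are examples of *answer tasks*. Such a task assigns to each $S\in\mathcal F$ a set $\operatorname{ans}(S)$ of correct answers within a fixed countable set. The ground-truth fiber at a prompt must belong to
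$$\mathcal F^+=\{S\in\mathcal F:\operatorname{ans}(S)\neq\emptyset\},$$
which we assume is nonempty. Thus $\mathcal F^+=\mathcal F\setminus\{\emptyset\}$ for prediction and $\mathcal F^+=\mathcal F$ for verification. For identification we also set $\mathcal F^+=\mathcal F$.

## 3 What must the learner achieve at a single input?

Suppose that the learner can never rule out the first candidate. It must then keep giving answers that suit that candidate. If the second candidate is the true one, the answers must suit both. The following definition tracks how such obligations accumulate.

**Definition 3** (Chain). *A one-term sequence $(S_1)$ is a* chain *if $S_1\in\mathcal F^+$. A sequence $(S_1,\ldots,S_{n+1})$ in $\mathcal F$ is a* chain *if $S_{n+1}\in\mathcal F^+$ and the following holds. For all $C$-neighborhoods $V_i$ of $S_i$, $i\le n$, and every $T$-neighborhood $U$ of $S_{n+1}$, there is a chain*
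$$(S_1',\ldots,S_n')\in V_1\times\cdots\times V_n\quad\text{with}\quad S_n'\in U.$$

In words, the true fiber is $S_{n+1}$, but every finite record of observations also fits a shorter chain in which the $n$th candidate is right.

**Definition 4** (Served box). *A* box *is a product $V_1\times\cdots\times V_n$ of $C$-open sets. A* chain in the box *is a chain $(S_1',\ldots,S_j')\in V_1\times\cdots\times V_j$ with $j\le n$. The box is* served *if one answer belongs to $\operatorname{ans}(S_j')$ for every such chain. It is* $\varepsilon$-served *if one probability distribution on answers gives each of these sets mass at least $1-\varepsilon$.*

**Theorem 1** (Local criterion). *Consider the stream game for any nonempty set $\mathcal F$ and any modes $T,C$.*

1. *For identification, universal, almost-sure, and weak solvability are equivalent. They hold if and only if every chain of length two has equal entries.*
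2. *An answer task is universally solvable if and only if, for every $n$, every tuple in $\mathcal F^n$ lies in a served box.*
3. *For an answer task, almost-sure and weak solvability are equivalent. They hold if and only if, for every $n$ and $\varepsilon>0$, every tuple in $\mathcal F^n$ lies in an $\varepsilon$-served box.*

**Proof idea. Why the criterion is sufficient:** The learner keeps an ordered shortlist of candidates. It sets a candidate aside when the data conflict with that candidate together with its predecessors. The candidate may return if a predecessor later leaves. Each initial part of the shortlist changes only finitely often. In the limit, the true candidate ends a chain at every prompt, so an answer that serves the observed box is correct.

**Why the criterion is necessary:** We first force a successful learner to commit to one candidate, in the sense that it makes no further errors if that candidate is right. We then force commitments to further candidates while leaving the earlier ones in effect. At a fresh input, the learner must honor all of them with one answer. For a randomized learner, each commitment binds a fixed fraction of the random seeds. After enough commitments, a set of seeds of positive probability is bound by $n$ of them at once.

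Appendix C contains the full argument.

## 4 When can we identify the ground-truth map?

Identification requires every disagreement at a single input to be exposed eventually.

**Theorem 2.** *For every fiber class and all $T,C\in\{\mathrm P,\mathrm A,\mathrm Q\}$, identification is universally solvable if and only if the corresponding condition in Table 1 holds. Otherwise it is not even weakly solvable.*

**Proof idea.** A fiber seen only through positive data cannot be separated from a fiber that contains it. Two fibers that are both seen this way cannot be separated when they are compatible. These are the only obstructions.

The proof is in Appendix D. One consequence is that exchanging the access to the ground truth with the access to the candidates never affects identification.

## 5 When can we predict the ground-truth map?

A predictor can tolerate fibers that it cannot distinguish, provided that they share an output. Say that a family *almost meets* if, for every $\varepsilon>0$, some distribution on $\mathcal Y$ gives each member mass at least $1-\varepsilon$. By the union bound, a finite family almost meets exactly when it meets.

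**Theorem 3.** *For every fiber class and all $T,C\in\{\mathrm P,\mathrm A,\mathrm Q\}$, prediction is universally solvable if and only if the corresponding condition in Table 1 holds. Almost-sure and weak solvability obey the same table, except that the families in H3 and CP need only almost meet.*

**Proof idea.** With testing on either side, a chain forces inclusions between its entries, and only the empty fiber can cause trouble. Without testing, chains consist of compatible fibers. Active observations reveal finite fibers exactly and so eliminate some chains. The four ways of assigning passive and active access give H1–H4.

The proof is in Appendix E. Randomness does make a difference. For $\mathcal F=\{\emptyset\}\cup\{\mathbb N\setminus\{k\}:k\in\mathbb N\}$, condition CP fails, but uniform distributions on long intervals show that the nonempty members almost meet. With passive candidates, prediction is therefore almost surely solvable but not universally solvable.

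## 6 When can we verify an input?

Verification adds a decision about emptiness. The additional access that this requires is the same for all classes containing $\emptyset$.

**Theorem 4.** *If $\emptyset\notin\mathcal F$, verification and prediction are the same problem. If $\emptyset\in\mathcal F$, verification is solvable if and only if prediction is solvable and neither $T$ nor $C$ is passive. This holds in each of the three senses of Definition 1.*

**Proof idea.** Passive data cannot certify that a fiber is empty. Without passive access, a chain starts with $\emptyset$ exactly when it ends with $\emptyset$. The first candidate on the shortlist therefore settles emptiness, and a predictor handles the remaining prompts.

The proof is in Appendix F.

## 7 Exactly 36 solvability landscapes occur

The *landscape* of $\mathcal F$ is the set of universally solvable problems among the 27. Three landscapes appear in [LUS].

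**Theorem 5.** *Let $\mathcal Y$ be countably infinite. Exactly 36 landscapes occur: 17 with $\emptyset\notin\mathcal F$ and 19 with $\emptyset\in\mathcal F$. All 27 problems are universally solvable if and only if no two distinct members of $\mathcal F$ are compatible.*

**Proof idea.** A few implications between the conditions leave at most 36 possibilities. We realize each one by combining basic classes on disjoint sets of outputs.

The proof is in Appendix G.

## 8 Conclusion

For constraints imposed input by input, universal solvability depends only on which fibers can be confused and whether they admit a common answer. Table 1 makes this explicit for passive, active, and testing observations, and Theorem 1 applies to any other mode. Constraints linking different inputs, such as linearity of the whole map, remain open. Our lower bound does not extend to them directly, because it alters the maps at one input while leaving the other inputs fixed.

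# A Applications of the classification

Each example assumes exact realizability and noiseless observations.

### A.1 Systems that always respond

The class of nonempty finite subsets of $\mathbb N$ satisfies N2, N3, and H3, and fails N1 and H4. It has $4+8+8=20$ solvable problems. The class of all nonempty subsets fails N2 and H1, and has $1+5+5=11$.

### A.2 Linear equations

Let the fibers be affine subspaces of $\mathbb Q^d$ of one fixed dimension. The union of two distinct members contains a finite set whose affine span has larger dimension. The two are therefore incompatible, and all 27 problems are solvable. If all dimensions are allowed and $d\ge2$, a line inside a plane violates N2 and two parallel lines violate H1. Only 11 problems remain.

### A.3 Text with a fixed vocabulary

Let $\mathcal F$ contain all subsets of a finite vocabulary with at least two tokens. Then N2, N3, H2, and FH hold, while N1 and CP fail. There are $4+6+4=14$ solvable problems. In particular, passive text and membership tests on the candidates suffice for prediction.

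### A.4 Continuous outputs

Let $\mathcal F$ consist of the nonempty compact subsets of a metric space with a countable dense set $Z$. Fix $\eta>0$ and put $\operatorname{ans}(S)=\{z\in Z:d(z,S)<\eta\}$. A ground-truth stream lists the open balls with center in $Z$ and rational radius that intersect $S$. A candidate stream lists the pairs $(D,r)$ with $D\subseteq Z$ finite and nonempty, $r$ rational, and Hausdorff distance $d_H(D,S)<r$. Both are modes, and the second induces the Hausdorff topology.

This task is universally solvable. First, the last entry of a chain is contained in every earlier entry. Otherwise a small ball around an offending point gives disjoint neighborhoods, contrary to Lemma 2(iii) below. Now take a tuple $(S_1,\ldots,S_n)$ and the largest $k$ with $S_1\supseteq\cdots\supseteq S_k$, and choose $z\in\operatorname{ans}(S_k)$. The conditions $z\in\operatorname{ans}(S_i')$ for $i\le k$, and $S_{k+1}'\not\subseteq S_k'$ if $k<n$, are open, so they hold on a box around the tuple. By Lemma 2(v), this box has no chain longer than $k$. Hence $z$ serves it, and Theorem 1 applies.

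# B Result provenance

The games and the deterministic classification of singleton, finite, and arbitrary fibers are due to [LUS]. So is the device of prompting at an input where the ground truth has not been observed. Definition 2 is a standard way to represent evidence in topological learning theory. The condition in Theorem 1(1) is the pairwise Hausdorff property of J. C. Kelly (1963).

The shortlist uses the finite-injury priority method of Friedberg and Muchnik. Lemma 3 is a probabilistic version of the locking argument of Blum & Blum (1975). The positive argument in Part I of Appendix E adapts the critical languages of Kleinberg & Mullainathan (2024), whose robust-prompt theorem is the closest precursor of the entry (P,Q) with $\emptyset\notin\mathcal F$. Part III of Appendix E is the local form of the candidate-checking algorithm of [LUS].

To our knowledge, the chain criterion, the use of several simultaneous locks, the zero-one law, and the classification over all fiber classes are new.

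# C Proof of the local criterion

**Lemma 1.** *For $T,C\in\{\mathrm P,\mathrm A,\mathrm Q\}$, the original game and the stream game are solvable in the same senses.*

*Proof.* Active observations and tests correspond directly to reading A-streams and Q-streams. A passive oracle gives a P-stream for each input $f$. Its $k$th symbol is $g$ if the $k$th passive observation is $(f,g)$, and a pause otherwise. Thus a stream learner can play the original game.

Conversely, take a stream instance. Move column $f$ to input $2f$, double the prompts, and give every map the same fixed nonempty fiber at all odd inputs. Equalities between maps are unchanged, and every map now has infinitely many valid pairs. To simulate a passive oracle, interleave the streams of its row in a fixed order and delete pauses and repeated pairs. This is a legal enumeration, and each of its terms needs only finitely many reads. Thus a learner for the original game can play the stream game. ∎

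**Lemma 2.** *Chains have the following properties.*

- *(i) Replacing an entry of a chain by two consecutive copies gives a chain.*
- *(ii) Let $(S_1,\ldots,S_n)$ be a chain and $k\le n$. Given $C$-neighborhoods $V_i$ of $S_i$ for $i\le k$ and a $T$-neighborhood $U$ of $S_n$, some chain in $V_1\times\cdots\times V_k$ of length $k$ has its last entry in $U$.*
- *(iii) In a chain $(S_1,\ldots,S_n)$, every $C$-neighborhood of $S_i$ shares a member of $\mathcal F^+$ with every $T$-neighborhood of $S_n$.*
- *(iv) Suppose $S_n\in\mathcal F^+$, and any $C$-neighborhoods of $S_1,\ldots,S_{n-1}$ and $T$-neighborhood of $S_n$ have a common member in $\mathcal F^+$. Then $(S_1,\ldots,S_n)$ is a chain.*
- *(v) A box that has no chain of length $k$ has no longer chain.*

*Proof.* (i) Use induction on the length. If the last entry is repeated, the original chain is the witness required by Definition 3. If an earlier entry is repeated, intersect the two neighborhoods prescribed for its copies. Take a witness for the original chain, and repeat the corresponding entry of that witness by induction.

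(ii) If $k=n$, use the chain itself. Otherwise Definition 3 gives a chain of length $n-1$ whose first $k$ entries lie in $V_1,\ldots,V_k$ and whose last entry lies in $U$. Apply induction to that chain.

Statements (iii) and (v) follow from (ii). For (iv), a constant sequence of a member of $\mathcal F^+$ is a chain by (i), and it provides the witness. ∎

We now prove Theorem 1. Universal solvability implies almost-sure solvability, which implies weak solvability.

**Part I: The criteria are sufficient.** Let $U_t(f)$ and $V_t(i,f)$ be the sets $[\sigma]$ given by the first $t$ symbols in cells $(0,f)$ and $(i,f)$.

For identification, output in round $t$ the least $j\le t$ such that $U_t(f)\cap V_t(j,f)\ne\emptyset$ for all $f\le t$, or $1$ if there is none. A correct candidate always passes this test. If $\mathcal M_jf\ne\mathcal M_*f$, this pair is not a chain, so the two fibers have disjoint neighborhoods. Hence $j$ fails from some round on, and the output converges to $j_*$.

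Now consider an answer task. Call a sequence of indices $a_1<\cdots<a_n$, with $n\ge1$, *refuted in round $t$* if, for some earlier prompt $f$, there is no chain
$$(S_1',\ldots,S_n')\in V_t(a_1,f)\times\cdots\times V_t(a_n,f)\quad\text{with}\quad S_n'\in U_t(f).$$
The empty sequence is never refuted. Refutation is permanent because the neighborhoods decrease. Since they form neighborhood bases, Definition 3 gives
$$(a_1,\ldots,a_n)\text{ is never refuted}\iff(\mathcal M_{a_1}f,\ldots,\mathcal M_{a_n}f,\mathcal M_*f)\text{ is a chain for every prompt }f.\tag{1}$$

In round $t$, build a shortlist $\alpha_t$ from the empty sequence. Scan $j=1,\ldots,t$, and append $j$ whenever the extended sequence is not refuted in round $t$. The ground-truth observations needed for this concern earlier prompts, so they can be made in step 1.

Next, read the streams of the shortlisted candidates at $f_t$ in parallel until the box they determine is served. Return an answer that serves it. The randomized learner instead waits for a $2^{-t}$-served box and samples from a corresponding distribution. Both searches stop, because a smaller box inherits the property of being served or $\varepsilon$-served. If $\alpha_t$ is empty, answer arbitrarily.

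We claim that, for each $j$, the part of $\alpha_t$ with indices at most $j$ is eventually a fixed sequence $\beta_j$ that is never refuted. This is clear for $j=0$. Suppose it holds for $j-1$. If $(\beta_{j-1},j)$ is refuted in some round, then eventually $j$ is always omitted. Otherwise, eventually $j$ is always appended. This proves the claim.

Write $\beta_{j_*-1}=(a_1,\ldots,a_n)$. By (1), the sequence
$$(\mathcal M_{a_1}f,\ldots,\mathcal M_{a_n}f,\mathcal M_{j_*}f)\tag{2}$$
is a chain for every prompt $f$. Repeating its last entry and using (1) again shows that $(a_1,\ldots,a_n,j_*)$ is never refuted. Therefore $\alpha_t$ begins with these indices for all large $t$. In those rounds, (2) with $f=f_t$ is a chain in the observed box, so the deterministic answer is correct.

For the randomized learner, let $B_t$ be the event that the answer in round $t$ is wrong although $\mathcal M_*f_t$ ends a chain in the observed box. Then $\Pr(B_t)\le2^{-t}$. By the Borel–Cantelli lemma, almost surely only finitely many $B_t$ occur. On every run, each sufficiently late error is such an event. Hence the learner wins almost surely.

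**Part II: Locking a successful learner.** Fix a learner that wins every instance with probability at least $p>0$. We view it as a deterministic strategy with a random seed, and use the same seed space for all instances. A deterministic learner has a single seed.

Write $I\equiv_mI'$ if two instances have the same first $m$ prompts, and the same fibers and streams in all cells $(i,f)$ with $i,f\le m$. Let $\operatorname{Err}(I,m)$ be the event that the learner errs on $I$ in some round after $m$.

An error is witnessed by finitely many prompts and cells. The cells are those read so far, together with the ground-truth cell at the prompt or, for identification, two cells showing that the chosen candidate is wrong. Continuity of probability therefore gives the following fact.

> $(*)$ For all $I$, $m$, and $\eta>0$, there are $m'>m$ and an event $E$ such that $\Pr(E)>\Pr(\operatorname{Err}(I,m))-\eta$ and $E\subseteq\operatorname{Err}(I',m)$ for every instance $I'\equiv_{m'}I$.

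Given indices $s_1<\cdots<s_k$, say that column $f$ has *type $k$* if $(\mathcal M_{s_1}f,\ldots,\mathcal M_{s_k}f)$ is a chain and $\mathcal M_0f=\mathcal M_{s_k}f$. Let $\mathcal I_k$ consist of all arrays whose columns all have type $k$, with arbitrary prompts. These are legal instances, because candidate $s_k$ is correct and every ground-truth fiber lies in $\mathcal F^+$.

**Lemma 3.** *Let $I\in\mathcal I_k$ and $\delta>0$. There are $I^k\in\mathcal I_k$ with $I^k\equiv_{s_k}I$, an integer $m_k>s_k$, and an event $G_k$ with $\Pr(G_k)\ge p/2$, such that*
$$\Pr\big(G_k\cap\operatorname{Err}(J,m_k)\big)\le\delta\quad\text{for all }J\in\mathcal I_k\text{ with }J\equiv_{m_k}I^k.\tag{3}$$

*Proof.* For $I'\in\mathcal I_k$, let
$$u(I',m)=\sup\{\Pr(\operatorname{Err}(J,m)):J\in\mathcal I_k,\ J\equiv_mI'\}.$$
We first show that $u(I',m)\le1-p/2$ for some $I'\equiv_{s_k}I$ in $\mathcal I_k$ and some $m\ge s_k$.

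Suppose not, and start with $J_0=I$ and $r_0=s_k$. Given $J_q$ and $r_q$, choose $J_{q+1}\equiv_{r_q}J_q$ in $\mathcal I_k$ with $\Pr(\operatorname{Err}(J_{q+1},r_q))>1-p/2$. By $(*)$, choose $r_{q+1}>r_q$ so that this inequality persists for every instance that agrees with $J_{q+1}$ up to $r_{q+1}$.

Each cell and each prompt is eventually constant along this sequence. The limit $J_\infty$ lies in $\mathcal I_k$, since the type of a column involves only finitely many cells. The decreasing events $\operatorname{Err}(J_\infty,r_q)$ all have probability greater than $1-p/2$. So the learner wins $J_\infty$ with probability at most $p/2$, a contradiction.

Fix $I'$ and $m$ as above, and put $u=u(I',m)$. Choose $I^k\equiv_mI'$ in $\mathcal I_k$ with $\Pr(\operatorname{Err}(I^k,m))>u-\delta/2$. Apply $(*)$ with $\eta=\delta/2$ to obtain $m_k>m$ and an event $E$ with $u-\delta<\Pr(E)\le u$. Let $G_k$ be the complement of $E$, so that $\Pr(G_k)\ge p/2$. For $J$ as in (3), the event $\operatorname{Err}(J,m)$ contains $E$ and has probability at most $u$. Its intersection with $G_k$ therefore has probability less than $\delta$, which implies (3). ∎

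We apply the lemma repeatedly with the same $\delta$. Begin with $s_1=1$ and an instance whose fibers all equal one member of $\mathcal F^+$. After obtaining $I^k$ and $m_k$, put $s_{k+1}=m_k+1$ and overwrite row $s_{k+1}$ with the fibers of row $0$, using any $C$-streams. The result lies in $\mathcal I_{k+1}$ by Lemma 2(i), and we apply Lemma 3 to it. This produces $I^k,m_k,G_k$ for all $k$, with
$$m_1<m_2<\cdots\qquad\text{and}\qquad I^l\equiv_{m_k}I^k\quad(l\ge k).$$
In particular, the columns $f\le m_k$ of $I^l$ have type $k$.

We need one further operation. Let $k\le l$ and $L\geq1$, and take a column of type $l$. Apply Lemma 2(ii) to the neighborhoods given by the first $L$ symbols of its streams. This lets us change rows $0,s_1,\ldots,s_k$ so that the column has type $k$, while every stream keeps its first $L$ symbols. We call this *rewinding* the column to type $k$ at depth $L$.

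**Part III: The criterion for identification is necessary.** Suppose that $(S,S')$ is a chain with $S\ne S'$. Take $\delta=p/8$ and an integer $N>4/p$, and put $t=m_N+1$. Choose $L>m_N$ so large that the following event $W$ has probability at least $1-\delta$: in the first $t$ rounds on $I^N$, the learner reads only columns below $L$, and only the first $L$ symbols of any stream.

For each $k\le N$, modify $I^N$ as follows.

- Keep the columns $f\le m_k$.
- In column $L$, put $S'$ in rows $0$ and $s_k$, and put $S$ in all other rows. This column has type $k$ by Lemma 2(i).
- Rewind every other column to type $k$ at depth $L$.

The resulting instance lies in $\mathcal I_k$ and agrees with $I^k$ up to $m_k$. Its only correct index is $s_k$. On $W$, its first $t$ rounds coincide with those of $I^N$. By (3), the answer in round $t$ on $I^N$ equals $s_k$ with probability at least $p/2-2\delta=p/4$. These $N$ events are disjoint, which contradicts $Np/4>1$.

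**Part IV: The criteria for answer tasks are necessary.** Fix $(S_1,\ldots,S_n)\in\mathcal F^n$ and $0<\varepsilon<1$. Set
$$N=\lceil4n/p\rceil,\qquad\gamma=\frac1{N2^N},\qquad\delta=\frac{\varepsilon\gamma}4,$$
and carry out Part II with this $\delta$.

Let $K$ count how many of $G_1,\ldots,G_N$ occur. Then $2n\le\mathbb EK\le n+N\Pr(K\ge n)$, so $\Pr(K\ge n)\ge1/N$. Hence there are $k_1<\cdots<k_n$ such that
$$G=G_{k_1}\cap\cdots\cap G_{k_n}\quad\text{has}\quad\Pr(G)\ge\gamma.$$
Put $k_0=0$, $l=k_n$, and $t=m_l+1$. Call the rows $s_h$ with $k_{a-1}<h\le k_a$ *block $a$*.

Choose $b>m_l$ so that, with probability at least $1-\delta$, the run on $I^l$ reads no cell in row $b$ or column $b$ before prompt $t$ is announced. Form an instance $J$ from $I^l$ by three changes.

- Make $b$ the $t$th prompt.
- In column $b$, give every row of block $a$ the fiber $S_a$ and one fixed stream $\rho_a$, for $a=1,\ldots,n$.
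- Give row $b$ the fibers of row $0$, with any $C$-streams.

Candidate $b$ is correct and row $0$ is unchanged, so $J$ is legal. The learner therefore finishes round $t$ on $J$ almost surely.

With probability at least $1-\delta$, the runs on $J$ and $I^l$ agree until prompt $t$ and do not read cell $(0,b)$. The ground truth is unavailable for the rest of that round. Hence, for large $L$, the following event $W$ has probability at least $1-2\delta$: during the first $t$ rounds on $J$, cell $(0,b)$ is not read and no stream is read past its first $L$ symbols.

We have $\Pr(G\cap W)\ge\gamma-2\delta\ge\gamma/2$. Let $\mu$ be the law of the $t$th answer on $J$, conditioned on $G\cap W$. We show that $\mu$ makes the box $[\rho_1|L]\times\cdots\times[\rho_n|L]$ $\varepsilon$-served.

Let $(S_1',\ldots,S_j')$ be a chain in this box, and put $k=k_j$. Form $J'$ from $J$ as follows.

- Keep the prompts and the columns $f\le m_k$.
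- In column $b$, give block $a$ the fiber $S_a'$ with a stream beginning with $\rho_a|L$, for each $a\le j$. Give row $0$ the fiber $S_j'$. This column has type $k$ by Lemma 2(i).
- Every other column has type $l$. Rewind it to type $k$ at depth $L$.

Then $J'\in\mathcal I_k$ and $J'\equiv_{m_k}I^k$. On $W$, the runs on $J$ and $J'$ coincide through round $t$. An answer outside $\operatorname{ans}(S_j')$ in that round is an error on $J'$. Since $G\subseteq G_k$ and $t>m_k$, inequality (3) gives
$$1-\mu(\operatorname{ans}(S_j'))\le\frac{\delta}{\gamma/2}<\varepsilon.$$
This proves necessity in statement 3. If the learner is deterministic, $\mu$ is a point mass. Its single answer then lies in every $\operatorname{ans}(S_j')$, which proves necessity in statement 2. ∎

# D Proof of the identification theorem

From now on $T,C\in\{\mathrm P,\mathrm A,\mathrm Q\}$, and we use Lemma 1 and Theorem 1 without further comment. For finite $D$, put ${\uparrow}D=\{S\in\mathcal F:D\subseteq S\}$. This set is open in all three modes. The neighborhood bases at a fiber $S$ are as follows.

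- In mode Q, they are the sets $\{S':S'\cap D=S\cap D\}$ with $D$ finite.
- In mode A with $S$ finite, the set $\{S\}$ is itself open.
- In mode P, and in mode A with $S$ infinite, they are the sets ${\uparrow}D$ with $D\subseteq S$ finite.

Call $S$ *sharp* in the first two cases and *blurred* in the third. In a sequence $(S_1,\ldots,S_n)$, these words refer to mode $T$ for the last entry and to mode $C$ for the others.

**Lemma 4.** *The following hold for each of the three tasks.*

- *(a) Let $(S_1,\ldots,S_n)$ be a chain and $i<n$. If $S_i$ is sharp, then $S_n\subseteq S_i$. If $S_n$ is sharp, then $S_i\subseteq S_n$.*
- *(b) The entries of a chain are compatible.*
- *(c) A sequence of compatible blurred fibers that ends in $\mathcal F^+$ is a chain.*

*Proof.* (a) If a sharp fiber omits $g$, then so does every fiber in some neighborhood of it. That neighborhood is disjoint from ${\uparrow}\{g\}$. Now apply Lemma 2(iii).

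(b) Use induction on $n$, the case $n=1$ being clear. Given a finite $D\subseteq\bigcup_iS_i$, apply Definition 3 to the neighborhoods ${\uparrow}(D\cap S_i)$. We obtain a shorter chain whose union contains $D$. By induction, $D$ lies in a member of $\mathcal F$.

(c) By compatibility, any basic neighborhoods ${\uparrow}D_1,\ldots,{\uparrow}D_n$ of the entries share a member. For prediction we may take $D_n\ne\emptyset$, which makes that member nonempty. Apply Lemma 2(iv). ∎

*Proof of Theorem 2.* A pair of distinct fibers is a chain exactly in the following two situations:

1. Both are blurred and they are compatible.
2. One is sharp, the other is blurred, and the sharp one contains the blurred one.

Lemma 4 shows that no other pair is a chain and that the first situation gives one. In the second situation, the sharp fiber lies in every neighborhood of both, so Lemma 2(iv) applies. This description is symmetric in $T$ and $C$.

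With modes Q and Q, neither situation occurs. With Q and P, only the second can occur, and it does exactly when N1 fails. With Q and A, the blurred fiber must also be infinite, which gives N2. With A and A, a sharp fiber is finite and cannot contain a blurred one, which gives N3.

Finally, let one mode be P and the other P or A. If $S\subsetneq S'$, viewing $S$ in mode P gives one of the two situations. A failure of N3 gives the first situation. Conversely, assume N1 and N3. Condition N1 excludes the second situation. It also implies that
$$\text{a finite member }S\text{ is compatible with no other member }S'.\tag{4}$$
Indeed, there is $g\in S'\setminus S$, and $S\cup\{g\}$ lies in no member. Together, (4) and N3 exclude the first situation. ∎

# E Proof of the prediction theorem

In each sufficiency argument we fix $(S_1,\ldots,S_n)\in\mathcal F^n$ and build a box around it. Factors that are not mentioned equal $\mathcal F$.

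**Part I: The candidates are tested.** Suppose that $\emptyset\in\mathcal F$ and prediction is weakly solvable. Apply the criterion to the tuple $(\emptyset)$ with $\varepsilon=1/3$. We obtain a finite $D$ and a distribution $\mu$ such that $\mu(S)\ge2/3$ for every nonempty member disjoint from $D$. Choose a finite $D'$ with $\mu(D')>1/3$. Then $D\cup D'$ intersects every nonempty member, so FH holds.

Conversely, if FH holds, let $D$ be the finite set it provides. If $\emptyset\notin\mathcal F$, let $D$ be any finite set that intersects each $S_i$. Put $V_i=\{S:S\cap D=S_i\cap D\}$. In both cases, every nonempty member of $V_i$ intersects $D$. If the box has no chain, any answer serves it. Otherwise, let $j$ be the greatest length of a chain in it. Lemma 4(a) gives $\emptyset\ne S_j\cap D\subseteq S_i\cap D$ for all $i\le j$. Any $g\in S_j\cap D$ lies in every member of $V_1,\ldots,V_j$, so it serves the box.

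**Part II: The candidates are passive and $\emptyset\in\mathcal F$.** The only P-neighborhood of $\emptyset$ is $\mathcal F$. The criterion for the tuple $(\emptyset)$ therefore says that the nonempty members meet or, in the randomized case, almost meet. The same point or distribution then works for every box.

In the remaining parts, either $C=\mathrm A$, or $C=\mathrm P$ and $\emptyset\notin\mathcal F$. If $S_1=\emptyset$, then $V_1=\{\emptyset\}$ is open, and by Lemma 2(v) the box has no chain. We may therefore assume $S_1\ne\emptyset$.

**Part III: The ground truth is tested.** Choose $g\in S_1$ and $V_1={\uparrow}\{g\}$. By Lemma 4(a), the last entry of a chain contains its first entry. Hence $g$ serves the box.

**Part IV: Neither side is tested.** We use the following step repeatedly. Suppose that $S_1,\ldots,S_{k+1}$ are incompatible. Choose a finite subset $D$ of their union that lies in no member, and require $V_i\subseteq{\uparrow}(D\cap S_i)$ for $i\le k+1$. By Lemma 4(b), the box has no chain longer than $k$. We call this *cutting at $k$*.

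*Necessity for (P,P), (A,A), and (P,A).* Take compatible sets as in H4, H1, or H2, respectively. In the last case, place the finite set last if there is one. Every initial segment is a chain by Lemma 4(c). The criterion shows that these finitely many sets almost meet, so they meet.

*Sufficiency of H4 for (P,P).* Let $k$ be the length of the longest compatible initial segment. Choose $g\in S_1\cap\cdots\cap S_k$, require $V_i\subseteq{\uparrow}\{g\}$ for $i\le k$, and cut at $k$ if $k<n$. Then $g$ serves the box.

*Sufficiency of H1 for (A,A).* Suppose first that $S_1$ is finite, and take $V_1=\{S_1\}$. By Lemma 4(a), the last entry of a chain in the box is contained in $S_1$. It is therefore sharp, so it also contains $S_1$. Any element of $S_1$ serves the box.

Now suppose that $S_1$ is infinite. Let $k$ be maximal with $S_1,\ldots,S_k$ infinite and compatible. Choose a common point $g$ and require $V_i\subseteq{\uparrow}\{g\}$ for $i\le k$. If $k<n$, it remains to exclude longer chains. When $S_{k+1}$ is infinite, cut at $k$. When it is finite, put $V_{k+1}=\{S_{k+1}\}$ and require $V_1\subseteq{\uparrow}\{g'\}$ for some $g'\in S_1\setminus S_{k+1}$. Lemmas 4(a) and 2(v) then exclude chains longer than $k$.

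*Sufficiency of H2 for (P,A).* Let $k$ be maximal such that $S_1,\ldots,S_k$ are nonempty and compatible, and each finite set among them contains all later ones among them. This segment consists of infinite sets followed by a decreasing sequence of finite sets, where either part may be absent. Apply H2 to the infinite sets and the last finite set, if any. This gives a common point $g$ of the segment. Require $V_i\subseteq{\uparrow}\{g\}$ for $i\le k$. If $k<n$, one of three cases applies.

- If $S_{k+1}=\emptyset$, take $V_{k+1}=\{\emptyset\}$.
- If $S_1,\ldots,S_{k+1}$ are incompatible, cut at $k$.
- If some finite $S_i$ with $i\le k$ omits a point $g'\in S_{k+1}$, take $V_i=\{S_i\}$ and $V_{k+1}={\uparrow}\{g'\}$, and use Lemma 4(a).

In each case the box has no chain of length $k+1$. By Lemma 2(v), $g$ serves it.

*Necessity of H3 for (A,P).* Take a box around a tuple $(E_1,\ldots,E_r,L_1,\ldots,L_m)$ as in H3. Every set listed in H3 ends a chain in this box. For $E_1$, use the one-term chain. For $L_i$, use the initial segment ending there, which is a chain by Lemma 4(c). For an infinite $S\supseteq E_j$ as in H3, use $(E_1,\ldots,E_{j-1},S)$. This is a chain by Lemma 4(c), and it lies in the box because P-open sets are closed under taking supersets in $\mathcal F$. The criterion now shows that the listed sets meet or, in the randomized case, almost meet.

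*Sufficiency of H3 for (A,P).* Let $k$ be the length of the longest compatible initial segment, and cut at $k$ if $k<n$. List the finite entries of that segment in their original order as $E_1,\ldots,E_r$, and the infinite entries as $L_1,\ldots,L_m$. Let $\mu$ give mass at least $1-\varepsilon$ to every set listed in H3, and choose a finite $Z$ with $\mu(Z)\ge1-\varepsilon$. In the deterministic case, $\mu$ is a point mass and $\varepsilon=0$. For $i\le k$, require
$$V_i\subseteq{\uparrow}S_i\ \text{ if }S_i\text{ is finite},\qquad V_i\subseteq{\uparrow}(S_i\cap Z)\ \text{ if }S_i\text{ is infinite}.$$

Let $(S_1',\ldots,S_j')$ be a chain in the box, so that $j\le k$. We check that $\mu(S_j')\ge1-2\varepsilon$.

- If $S_j$ is infinite, this follows from $S_j'\supseteq S_j\cap Z$.
- If $S_j=E_a$ and $S_j'$ is infinite, then $S_j'\supseteq E_a$. By Lemma 4(b), the sets $S_j',E_1,\ldots,E_a$ are compatible. Thus $S_j'$ is one of the sets listed in H3.
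- If $S_j'$ is finite, it contains $S_1'$ by Lemma 4(a). Since $S_1$ is either $E_1$ or infinite, $\mu(S_1')\ge1-2\varepsilon$.

The box is therefore $2\varepsilon$-served, and it is served in the deterministic case. All nine pairs of modes have now been treated. ∎

# F Proof of the verification theorem

The case $\emptyset\notin\mathcal F$ is immediate. Assume $\emptyset\in\mathcal F$, and fix a nonempty $S\in\mathcal F$.

**Part I: Necessity.** A verifier is also a predictor. If $C=\mathrm P$, the only box around $(\emptyset)$ contains the chains $(\emptyset)$ and $(S)$. If $T=\mathrm P$, then $(S,\emptyset)$ is a chain by Lemma 2(iv), and every box around it also contains the chain $(S)$. The sets $\operatorname{ans}(\emptyset)=\{\perp\}$ and $\operatorname{ans}(S)=S$ are disjoint. In both cases, no such box is $\varepsilon$-served for $\varepsilon<1/2$.

**Part II: Sufficiency.** Let $T,C\in\{\mathrm A,\mathrm Q\}$, and suppose that prediction is solvable. The set $\{\emptyset\}$ is $C$-open. For $C=\mathrm A$ this is automatic, and for $C=\mathrm Q$ it follows from FH. The fiber $\emptyset$ is sharp in both modes. By Lemma 4(a), a verification chain begins with $\emptyset$ if and only if it ends with $\emptyset$.

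A verification chain that begins with a nonempty fiber is a prediction chain. To see this, use induction on its length. Its last entry is nonempty. In Definition 3 we may shrink the first neighborhood so that it contains only nonempty fibers, and the shorter witness is then a prediction chain by induction.

Now take a tuple. If $S_1=\emptyset$, the answer $\perp$ serves any box with $V_1=\{\emptyset\}$. If $S_1\ne\emptyset$, take a box that is served or $\varepsilon$-served for prediction, and shrink $V_1$ to exclude $\emptyset$. The same answer or distribution works for verification. ∎

**Naming a candidate.** Suppose that $\emptyset\notin\mathcal F$ or that $\{\emptyset\}$ is $C$-open. The learner of Appendix C can name the first index on its shortlist. In all late rounds, that candidate's fiber begins a chain, so it lies in $\mathcal F^+$ by Lemma 2(iii). It is thus a one-term chain in the observed box, and the answer is correct for it as well. The only other solvable case is prediction with $C=\mathrm P$ and $\emptyset\in\mathcal F$. There the learner uses the point or distribution from Part II of Appendix E, and names any candidate that it sees produce an output at the prompt. For randomized learners, the Borel–Cantelli lemma again leaves only finitely many exceptions.

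# G Proof of the landscape count

Let $h\in\{0,\ldots,4\}$ be the number of the conditions H1–H4 that hold. Each of N1 and N3 implies N2, so there are five identification types:

| Type | I | II | III | IV | V |
|---|---|---|---|---|---|
| Conditions that hold | N1, N2, N3 | N1, N2 | N2, N3 | N2 | none |

Condition N3 implies $h\ge1$. By (4), condition N1 makes H1 equivalent to H4, so it implies $h\in\{0,4\}$.

**Part I: There are at most 36 landscapes.** If $\emptyset\notin\mathcal F$, Table 1 shows that landscapes correspond one-to-one with the possible pairs of a type and a value of $h$. The five types allow at most $1+2+4+5+5=17$ pairs.

If $\emptyset\in\mathcal F$, then N1 fails. Landscapes correspond one-to-one with the possible values of the type, $\min(h,2)$, FH, and CP. Condition CP implies FH and $h=4$, which leaves 3 possibilities. Without CP, types III, IV, and V allow $2+3+3$ values of $\min(h,2)$, each with or without FH. The total is at most $3+16=19$.

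The two groups are disjoint, because verification with (P,Q) is solvable exactly in the first.

**Part II: All 36 occur.** Let $\mathsf E$ and $\mathsf O$ be the even and odd positive integers, and let $a,a',b,c_1,c_2,\ldots$ be further distinct symbols. The properties in the following table are checked directly from the definitions.

| Class | Members | Type | $h$ |
|---|---|---|---|
| $\mathcal S$ | $\{k\}$ for $k\in\mathbb N$ | I | 4 |
| $\mathcal K$ | $\mathbb N\setminus\{k\}$ for $k\ge2$ | II | 4 |
| $\mathcal L$ | $\mathbb N$ and $\mathbb N\setminus\{2\}$ | V | 4 |
| $\mathcal B_0$ | $\mathsf E$, $\mathsf O$, and $\{1,\ldots,k,c_k\}$ for $k\in\mathbb N$ | II | 0 |
| $\mathcal B_1$ | $\mathbb N$, and $\{a\}\cup D$ for finite $D\subseteq\mathbb N$ | III | 1 |
| $\mathcal B_2$ | $\{a,a'\}$, $\{b\}$, $\{a,b\}\cup\mathsf E$, $\{a',b\}\cup\mathsf O$, and $\{a,a',b\}\cup D$ for finite $D\subseteq\mathsf E$ or $D\subseteq\mathsf O$ | III | 2 |
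| $\mathcal B_3$ | $\{a\}$, $\{b\}$, $\{a,b\}$ | III | 3 |
| $\mathcal B_4$ | $\{a\}$, $\{a,b\}$ | III | 4 |

In $\mathcal B_0$, the compatible disjoint sets $\mathsf E,\mathsf O$ violate H1. In $\mathcal B_1$, the sets $\{a\},\mathbb N$ violate H2. In $\mathcal B_2$, the two infinite members are incompatible and each intersects every finite member, so H2 holds. Taking $E_1=\{a,a'\}$ and $E_2=\{b\}$ violates H3. Every class in the table except $\mathcal S$ satisfies FH.

Write $\oplus$ for the union of classes placed on disjoint sets of outputs. Members of different summands are neither nested nor compatible. Hence each of N1–N3, H1–H4, and FH holds for a sum exactly when it holds for every summand, while CP fails.

The 17 landscapes without $\emptyset$ are realized by
$$\mathcal S;\qquad\mathcal B_0,\ \mathcal K;\qquad\mathcal B_1,\ldots,\mathcal B_4;\qquad\mathcal B_h\oplus\mathcal K\oplus\mathcal B_4\ \text{ and }\ \mathcal B_h\oplus\mathcal L\quad(0\le h\le4).$$

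For the other 19, we add $\emptyset$ to a class. This makes N1 fail and changes no other condition. The classes $\mathcal B_4,\mathcal K,\mathcal L$ give the three landscapes with CP. The eight classes
$$\mathcal B_1,\ \mathcal B_3,\qquad\mathcal B_h\oplus\mathcal K\ \text{ and }\ \mathcal B_h\oplus\mathcal L\quad(h\in\{0,1,3\})$$
give those with FH but without CP. Adding the summand $\mathcal S$ to these eight gives those without FH.

Finally, solvability of all 27 problems requires N1 and N3. Conversely, these two conditions imply $\emptyset\notin\mathcal F$ and $h=4$, so all 27 problems are solvable. Nested members are compatible, so by (4), N1 and N3 together hold exactly when no two distinct members are compatible. ∎
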